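\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dt}{\delta\hspace{-.06em}t}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{statement}[theorem]{Statement}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Finite-Population Quantile Improvement in\\ Information-Geometric Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Information-Geometric Optimization} (IGO) minimizes a black-box function by repeatedly moving a search distribution towards the best points of a sample. PBIL, the smoothed cross-entropy method and the pure rank-$\mu$ CMA-ES are of this form. Akimoto and Ollivier proved that, with an infinite population, every maximum likelihood IGO step of size $\dt\le1$ improves the $q$-quantile of the objective.

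This article extends their theorem to finite populations. Take any exponential family of dimension $n$, any objective, any current distribution and $\lambda$ sample points. We prove that the expected probability mass that one step removes from the best $q$-fraction of the search space is at most of order
\[
\frac n\lambda\ln\frac1{1-\dt}+\frac{\dt}{\sqrt\lambda},
\]
with a constant depending only on $q$, and that this order is attained. A test on the step, which costs no function evaluation, then gives monotone quantile improvement along a whole run with high probability. For $\dt=1$ no population size gives a uniform guarantee, even when $n=3$.
\end{abstract}

\section{Introduction}

Information-Geometric Optimization (IGO) \cite{OAAH} derives a search algorithm from a family of probability distributions $P_\theta$. At each step it draws $\lambda$ points, ranks them by an objective function $f$, and moves $\theta$ with step size $\dt$ so as to favor the best ones. Bernoulli distributions lead to PBIL \cite{BC}, Gaussian distributions to the pure rank-$\mu$ CMA-ES \cite{HMK}, and exponential families in expectation parameters to the smoothed cross-entropy method \cite{BKMR}.

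The basic guarantee for these algorithms is due to Akimoto and Ollivier \cite[Theorem~6]{AO}. If the best fraction $q$ of an \emph{infinite} population is selected, then the maximum likelihood form of the update (IGO-ML) never worsens the $q$-quantile of $f$, for any $\dt\le1$ and any $f$. For finite populations they give a limit statement \cite[Proposition~11]{AO}: at a fixed non-stationary parameter and for a fixed $f$, the probability of improvement tends to $1$ as $\lambda\to\infty$. It comes with no rate, and they point out that the required $\lambda$ might depend on both $f$ and the parameter.

Guilmeau, Chouzenoux and Elvira \cite{GCE} later quantified the improvement through divergences and extended it to mixtures and Student distributions. They note that their conditions apply to a finite sample once its noise is controlled \cite[Section~3.1.4]{GCE}. Akimoto \cite{A} studied improvement under surrogate objectives, and Kimura and Akimoto \cite{KA} studied convergence of the infinite-population Gaussian update on quadratic functions. Finite samples have been analyzed for particular models and objectives, such as isotropic Gaussians on quadratics \cite{USA}. We know of no finite-population bound that is uniform over objectives, parameters and exponential families. This leaves open how much of the uniformity of the infinite-population theorem survives sampling.

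In this article we show that, for $\dt<1$, the uniformity survives entirely, up to an explicit error that depends on the family only through its dimension $n$ (Theorem~\ref{thm:main}). The sufficient statistics need only be integrable, and nothing is assumed about $f$ or about the conditioning of the Fisher matrix. The bound holds for all candidate parameters at once. It therefore covers constrained and approximate updates, as well as the pure rank-$\mu$ CMA-ES with two learning rates (Proposition~\ref{prop:cma}). It also yields a finite-population algorithm whose $q$-quantile is monotone with high probability on every objective (Corollary~\ref{cor:run}).

We then determine the worst-case loss of one step up to constants depending on $q$ (Theorem~\ref{thm:sharp}). The restriction $\dt<1$ turns out to be necessary. The step size $1$, which is safe for an infinite population, can remove almost all the mass from the good region with constant probability, however large $\lambda$ is (Theorem~\ref{thm:one}).

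Section~\ref{sec:igo} recalls the algorithm. Section~\ref{sec:qi} proves the finite-population guarantee and Section~\ref{sec:worst} its optimality. Section~\ref{sec:disc} discusses what is left open.

\section{Information-Geometric Optimization}\label{sec:igo}

Let $f:X\to\R$ be a measurable function to be minimized on an arbitrary measurable space, and let $\{P_\theta\}$ be a family of distributions on $X$ with densities $p_\theta$. When studying one step we fix the current parameter $\theta^t$ and put $P:=P_{\theta^t}$. We write $\nu[h]$ for $\int h\,d\nu$.

\subsection{Selection and Quantiles}

Fix $0<q<1$. As in \cite{AO}, the $q$-quantile $Q^q_P(f)$ is the largest number $m$ with $P[f\le m]\ge q$ and $P[f\ge m]\ge1-q$.

Let $q^<(x):=P[f<f(x)]$ and $q^\le(x):=P[f\le f(x)]$. Attach to a point $x\sim P$ the \emph{rank}
\[
u:=q^<(x)+v\,\bigl(q^\le(x)-q^<(x)\bigr),
\]
where $v$ is uniform on $[0,1]$ and independent of $x$. Then $u$ is uniform on $[0,1]$ \cite{R}. The IGO preference function for $q$-truncation selection, and its expectation, are
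\[
W(x):=\tfrac1q\Pr[u\le q\mid x],\qquad J(\theta):=P_\theta[W].
\]
In particular $J(\theta^t)=1$, and the measure $WP$ is the law of $x$ given $u\le q$. The function $W$ is at most $1/q$ and vanishes where $f>Q^q_P(f)$, which links $J$ to quantiles.

\begin{statement}[Lemma~8 in \cite{AO} and its proof]\label{st:JQ}
For every $\theta$ we have $P_\theta[f\le Q^q_P(f)]\ge qJ(\theta)$. Hence $J(\theta)>1$ implies $Q^q_{P_\theta}(f)\le Q^q_P(f)$, and the latter inequality is strict if $P_\theta[f=Q^q_P(f)]=0$.
\end{statement}

The actual algorithm draws $x_1,\dots,x_\lambda$ independently from $P$ and selects the $\mu:=q\lambda$ best. We assume throughout that $\mu$ is an integer and that ties are broken uniformly at random. Equivalently, the $\mu$ points with the smallest ranks $u_i$ are selected. Let $\widehat P$ be their empirical distribution.

\subsection{IGO-ML and Exponential Families}

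For a step size $0<\dt\le1$, define
\begin{equation}\label{eq:G}
R:=(1-\dt)P+\dt\,\widehat P,\qquad G(\theta):=R\Bigl[\ln\frac{p_\theta}{p_{\theta^t}}\Bigr].
\end{equation}
The \emph{IGO-ML update} $\theta^{t+\dt}$ is a maximizer of $G$ \cite{OAAH}. We call $G$ the \emph{gain}. It is determined by the selected points, and $G(\theta^{t+\dt})\ge G(\theta^t)=0$. The infinite-population update is obtained by replacing $R$ with
\[
M:=(1-\dt)P+\dt\,WP.
\]

We say that $\{P_\theta\}$ \emph{lies in an exponential family of dimension $n\ge1$} if
\[
p_\theta(x)=\frac1{Z(\theta)}\exp\ip{\beta(\theta)}{T(x)}
\]
for some $T:X\to\R^n$ that is integrable under each $P_\theta$. The natural parameter $\beta(\theta)$ may range over any subset of $\R^n$. Since $\ln(p_{\theta'}/p_\theta)$ is an affine function of $T$, we have the following standard fact.

\begin{statement}\label{st:mm}
If $P_{\theta'}[T]=R[T]$, then $G(\theta')-G(\theta)=\KL{P_{\theta'}}{P_\theta}$ for all $\theta$. So $\theta'$ is the IGO-ML update, and $G(\theta')=\KL{P_{\theta'}}{P}$.
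\end{statement}

We call such a $\theta'$ the \emph{moment-matching update}. In the expectation parameter $\eta=P_\theta[T]$ it reads $\eta^{t+\dt}=(1-\dt)\eta^t+\dt\,\widehat P[T]$. This is also the natural gradient step and the smoothed cross-entropy step \cite{OAAH}.

\begin{example}
Product Bernoulli distributions on $\{0,1\}^d$ have $n=d$, and the moment-matching update is PBIL. Restricting the frequencies to a closed subinterval of $(0,1)$ gives PBIL with margins, with the same $n$. Gaussian distributions on $\R^d$ have $n=d(d+3)/2$.
\end{example}

\section{Quantile Improvement}\label{sec:qi}

A finite sample can make a parameter look better than it is. The next theorem bounds this effect for all parameters simultaneously.

\subsection{Quantile Improvement with a Finite Population}

\begin{theorem}\label{thm:main}
Let $\{P_\theta\}$ lie in an exponential family of dimension $n$. Let $0<\dt<1$ and
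\[
L:=\ln\Bigl(1+\frac{\dt}{q(1-\dt)}\Bigr).
\]
For every $f$, $\theta^t$ and $\lambda$ there is a random variable $\Err\ge0$ such that, for all $\theta$,
\begin{equation}\label{eq:main}
\frac1q\,P_\theta\bigl[f\le Q^q_P(f)\bigr]\;\ge\;J(\theta)\;\ge\;1+\frac{G(\theta)}{\dt}-\Err .
\end{equation}
It satisfies
\begin{equation}\label{eq:mean}
\E[\Err]\le L\Bigl(\frac{7n}{\mu}+\frac1{\sqrt\mu}\Bigr).
\end{equation}
Moreover, for $1\le\tau\le\mu/8$, with probability at least $1-8e^{-\tau}$,
\begin{equation}\label{eq:tail}
\Err\le\Gamma(\tau):=(L+\tau)\Bigl(\frac{16n}{\mu}+3\sqrt{\frac\tau\mu}\Bigr).
\end{equation}
\end{theorem}

Thus the IGO-ML update always keeps a mass of at least $q(1-\Err)$ at or below the old quantile. It improves the $q$-quantile whenever its gain exceeds $\dt\,\Err$. As the gain is observed, this can be turned into a test.

\begin{corollary}\label{cor:run}
In the setting of Theorem~\ref{thm:main}, let $K\ge1$, $0<\alpha<1$ and $\tau:=\ln(8K/\alpha)$, and assume $\mu\ge8\tau$. Run $K$ iterations of IGO-ML, keeping the old parameter whenever the gain is at most $\dt\,\Gamma(\tau)$. Then for every $f$ and every initial parameter, with probability at least $1-\alpha$, the $q$-quantile of $f$ is non-increasing along the whole run. If the level sets of $f$ are null sets, it decreases strictly at each accepted step on that event.
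\end{corollary}

The corollary follows by applying \eqref{eq:tail} conditionally on the past, a union bound, and Statement~\ref{st:JQ}. For the moment-matching update the test is simply $\KL{P_{\theta^{t+\dt}}}{P_{\theta^t}}>\dt\,\Gamma(\tau)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal H$ be the space of affine functions of $T$, and define
\begin{equation}\label{eq:Err}
\Err:=\frac1{\dt}\,\sup_{h\in\mathcal H}\bigl\{R[h]-M[e^h]+1\bigr\}.
\end{equation}
The choice $h=0$ shows $\Err\ge0$. For $h=\ln(p_\theta/p_{\theta^t})$ we have $R[h]=G(\theta)$ and $M[e^h]=1+\dt\,(J(\theta)-1)$. Together with Statement~\ref{st:JQ}, this gives \eqref{eq:main}.

It remains to bound $\Err$. The plan is to cut the rank interval $[0,1]$ into pieces on each of which the selected points are independent and identically distributed. Then $\Err$ splits into an error in the masses of the pieces and an overfitting error inside each piece. The latter is controlled by the following lemma, which is proved afterwards.

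\begin{lemma}\label{lem:cramer}
Let $Y$ be an integrable random vector in $\R^n$ with mean $0$. Let $\Lambda(\beta):=\ln\E e^{\ip\beta Y}\in[0,\infty]$ and $\Lambda^*(y):=\sup_\beta\{\ip\beta y-\Lambda(\beta)\}$. For $0<\eps<1$, the variable $F:=\Lambda^*(\eps Y)/\eps$ satisfies
\[
\E F\le3n\ln\frac1{1-\eps},\qquad
\Pr\Bigl[F>2n\Bigl(\ln\frac1{1-\eps}+3\tau\Bigr)\Bigr]\le2e^{-\tau}\quad(\tau\ge1).
\]
\end{lemma}

\emph{Splitting the error.} Let $U$ be the $(\mu+1)$-th smallest of the ranks $u_i$, and let $N:=\#\{i:u_i\le q\}$. The variable $N$ is binomial, with mean $\mu$ and variance $\mu(1-q)$. Partition $[0,1]$ into
\[
S_1=[0,\min(U,q)),\quad S_2=[q,U),\quad S_3=[U,q),\quad S_4=[\max(U,q),1].
\]
If $N>\mu$ then $S_2$ is empty, and otherwise $S_3$ is empty. Empty pieces contribute $0$ to everything below. Let $\ell_j$ be the length of $S_j$, and let $P_j$ be the law of a fresh point $x$ given $u\in S_j$. The numbers of selected points in the pieces are
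\[
N_1=\min(N,\mu),\qquad N_2=(\mu-N)_+,\qquad N_3=N_4=0.
\]
Given $U$, the points of rank below $U$ and those of rank above $U$ form two independent i.i.d.\ samples from the corresponding conditional laws. Conditioning further on $N$ only fixes how one of these samples is divided at $q$. So given $(U,N)$, the selected points in $S_j$ are $N_j$ independent draws from $P_j$.

We have $M=\sum_jm_jP_j$ and $R=\sum_jr_jR_j$, where
\[
m_j=(1-\dt)\ell_j+\dt\,\frac{\ell_j}q\,\mathbf 1_{j\in\{1,3\}},\qquad
r_j=(1-\dt)\ell_j+\dt\,\frac{N_j}\mu .
\]
Here $R_j$ is the mixture of $P_j$ and the empirical law of the selected points in $S_j$, the latter having weight $\eps_j:=\dt N_j/(\mu r_j)$. Put
\[
L_j:=\ln\frac1{1-\eps_j}=\ln\Bigl(1+\frac{\dt}{(1-\dt)\mu}\cdot\frac{N_j}{\ell_j}\Bigr).
\]

If $N_j\ge1$, let $Y_j$ be the sum of $T(x_i)-P_j[T]$ over the selected points in $S_j$. Let $\Lambda_j$ and $F_j$ be as in Lemma~\ref{lem:cramer}, for the law of $Y_j$ given $(U,N)$ and for $\eps=\eps_j$. For $h=\ip\beta T+\text{const}$,
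\[
r_j\bigl(R_j[h]-\ln P_j[e^h]\bigr)=\frac{r_j}{N_j}\bigl(\ip\beta{\eps_jY_j}-\Lambda_j(\beta)\bigr)\le\frac{\dt}\mu F_j .
\]
If $N_j=0$, the same bound holds with $F_j:=0$ by Jensen's inequality. Now use $r\ln y-my+r\le r\ln(r/m)$ with $y=P_j[e^h]$, and sum over $j$. This gives, for all $h\in\mathcal H$,
\begin{equation}\label{eq:split}
R[h]-M[e^h]+1\le\frac{\dt}\mu(F_1+F_2)+D,\qquad D:=\sum_jr_j\ln\frac{r_j}{m_j}.
\end{equation}

\emph{The masses of the pieces.} Since $\sum r_j=\sum m_j$, we can write $D=\sum_j\phi(r_j,m_j)$, where
\[
\phi(r,m):=r\ln\frac rm-r+m\le\min\Bigl\{\frac{(r-m)^2}m,\ (r-m)\ln\frac rm\Bigr\}.
\]
Let $\eps_0:=\dt/(\dt+q(1-\dt))$, so that $\eps_0\le\ln\frac1{1-\eps_0}=L$. We will use that, for $1\le k<a$, the reciprocal of the $(k+1)$-th smallest of $a$ independent uniform variables on $[0,1]$ has mean $a/k$.

Suppose $N>\mu$, and set $\rho:=1-U/q$. Then $m_1=(1-\rho)\dt/\eps_0$, $m_3=\rho\,\dt/\eps_0$, $r_1-m_1=m_3-r_3=\rho\,\dt$ and $r_4=m_4$. The first bound on $\phi$ gives
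\begin{equation}\label{eq:D1}
\frac D{\dt}\le\eps_0\frac\rho{1-\rho}=\eps_0\Bigl(\frac qU-1\Bigr).
\end{equation}
Given $N$, the ratio $U/q$ is the $(\mu+1)$-th smallest of $N$ uniform variables. Hence $\E[q/U\mid N]=N/\mu$, and $\E[D/\dt\mid N]\le L(N-\mu)/\mu$.

Suppose $N\le\mu$. Then $m_1=\dt/\eps_0$, $m_1-r_1=r_2-m_2=\dt N_2/\mu$, $\ln(r_2/m_2)=L_2$ and $r_4=m_4$. Using the first bound on $\phi$ for $j=1$ and the second for $j=2$,
\begin{equation}\label{eq:D2}
\frac D{\dt}\le\eps_0\Bigl(\frac{N_2}\mu\Bigr)^2+\frac{N_2}\mu L_2 .
\end{equation}
Given $N$, the ratio $\ell_2/(1-q)$ is the $(N_2+1)$-th smallest of $\lambda-N$ uniform variables. So if $N_2\ge1$,
\begin{equation}\label{eq:dens}
\E\Bigl[\frac{N_2}{\ell_2}\Bigm|N\Bigr]=\frac{\lambda-N}{1-q}=\lambda\Bigl(1+\frac{N_2}{\lambda-\mu}\Bigr).
\end{equation}
Jensen's inequality and the bound $\ln(1+xy)\le y\ln(1+x)$ for $y\ge1$ give $\E[L_2\mid N]\le L(1+N_2/(\lambda-\mu))$.

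In both cases we obtain
\[
\E\Bigl[\frac D{\dt}\Bigm|N\Bigr]\le L\Bigl(\frac{|N-\mu|}\mu+\frac{(N-\mu)^2}{\mu^2(1-q)}\Bigr),
\qquad\text{so}\qquad
\E\Bigl[\frac D{\dt}\Bigr]\le L\Bigl(\frac1{\sqrt\mu}+\frac1\mu\Bigr).
\]

\emph{The mean of $\Err$.} In both cases $\E[N_1/\ell_1\mid N]=N/q$. With \eqref{eq:dens}, this shows that $\E[N_j/\ell_j]\le\lambda$ for $j=1,2$, and so $\E L_j\le L$ by Jensen's inequality. Lemma~\ref{lem:cramer}, applied given $(U,N)$, yields $\E F_j\le3nL$. By \eqref{eq:split}, $\E[\Err]\le L\bigl((6n+1)/\mu+1/\sqrt\mu\bigr)$, which implies \eqref{eq:mean}.

\emph{The tail of $\Err$.} Let $s:=\sqrt{2\tau/\mu}\le1/2$. The event $U<q(1-s)$ requires a binomial variable of mean $\mu(1-s)$ to exceed $\mu$. By the Chernoff bounds, this event and the event $N<\mu(1-s)$ each have probability at most $e^{-s^2\mu/2}=e^{-\tau}$. For $j=1,2$, the event $N_j/\ell_j>\lambda e^\tau$ has probability at most $e^{-\tau}$ by Markov's inequality. The event $F_j>2n(L_j+3\tau)$ has probability at most $2e^{-\tau}$ by the lemma. These probabilities add up to $8e^{-\tau}$.

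Outside these events, $L_j\le L+\tau$ and $F_j\le8n(L+\tau)$. Also \eqref{eq:D1} and \eqref{eq:D2} give $D/\dt\le2s(L+\tau)$. Substituting into \eqref{eq:split} proves \eqref{eq:tail}.
\end{proof}

The first step in the proof of Lemma~\ref{lem:cramer} combines known ideas. Likelihood ratios are mixed against a conjugate prior \cite{DY}, as in the method of mixtures (see \cite{CSMG}), and the mixture is compared with the maximum by a homothety, as in \cite{BK}. This alone loses a factor $1/\eps$, and would give an error that does not vanish with $\dt$. The last step recovers that factor. Related inequalities are known for two-sided moments \cite{LN} and for the Cram\'er transform $\Lambda^*$ of log-concave laws \cite{GT}; we do not use them.

\begin{proof}[Proof of Lemma~\ref{lem:cramer}]
The set $\{\Lambda<\infty\}$ is convex and contains $0$. Projecting $Y$ onto the span of this set, and then discarding the directions $\beta$ with $\ip\beta Y=0$ almost surely, changes $F$ only on a null set. If no direction is left, then $F=0$. So we may assume that $\{\Lambda<\infty\}$ has non-empty interior and that $\E|\ip\beta Y|$ is a norm in $\beta$. By Jensen's inequality,
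\begin{equation}\label{eq:L1}
\tfrac12\E|\ip\beta Y|=\E\ip\beta Y_+\le\ln\bigl(1+e^{\Lambda(\beta)}\bigr)\le\Lambda(\beta)+1 .
\end{equation}
Thus $\Lambda$ grows at least linearly. With $a:=(1-\eps)/\eps$, we can define the probability measure $\pi(d\beta):=Z_0^{-1}e^{-a\Lambda(\beta)}d\beta$ and its mean $\bar\beta$.

\emph{A mixture bound.} The function $\psi(\beta):=\ip\beta Y-(1+a)\Lambda(\beta)$ is concave, and its supremum is $F$. Let $V:=Z_0^{-1}\int e^{\psi}d\beta$. Tonelli's theorem gives $\E V=1$.

Fix $0<s\le1-\eps$, so that $s(1+a)\le a$. For any $\beta_0$ with $\Lambda(\beta_0)<\infty$, substitute $\beta=(1-s)\beta_0+s\beta'$. Concavity of $\psi$, the inequality $\Lambda\ge0$ and Jensen's inequality give in turn
\begin{align*}
V&\ge s^ne^{(1-s)\psi(\beta_0)}Z_0^{-1}\int e^{s\psi(\beta')}d\beta'\\
&\ge s^ne^{(1-s)\psi(\beta_0)}\int e^{s\ip{\beta'}Y}\pi(d\beta')
\;\ge\; s^ne^{(1-s)\psi(\beta_0)+s\ip{\bar\beta}Y}.
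\end{align*}
Taking the supremum over $\beta_0$,
\begin{equation}\label{eq:mix}
(1-s)F\le n\ln\frac1s+\ln V-s\ip{\bar\beta}Y .
\end{equation}
Choose $s=1-\eps$ and take expectations. Since $\E\ln V\le0$ and $\E Y=0$,
\begin{equation}\label{eq:crude}
\E\Lambda^*(\eps Y)\le n\ln\frac1{1-\eps}.
\end{equation}

\emph{The tail.} For $0<r<1$, convexity gives $\Lambda(r\beta)\le r\Lambda(\beta)$, and so $\pi[e^{(1-r)a\Lambda}]\le r^{-n}$. Apply Jensen's inequality and let $r\to1$ to get $\Lambda(\bar\beta)\le\pi[\Lambda]\le n/a$. By \eqref{eq:L1}, the negative part of $\ip{\bar\beta}Y$ has mean at most $n/a+1\le n/(1-\eps)$.

Take $s=(1-\eps)e^{-\tau}\le1/2$ in \eqref{eq:mix}. By Markov's inequality, each of the events $\ln V>\tau$ and $-s\ip{\bar\beta}Y>n$ has probability at most $e^{-\tau}$. Outside them, $F/2\le n\ln\frac1{1-\eps}+n\tau+\tau+n$, which implies the stated tail bound.

\emph{The mean.} For $\eps>0.9$, the bound on $\E F$ follows from \eqref{eq:crude}. For $\eps\le0.9$ we prove
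\begin{equation}\label{eq:quad}
\E\Lambda^*(\eps Y)\le3n\eps^2,
\end{equation}
which suffices because $\eps\le\ln\frac1{1-\eps}$. Let $k:=\lfloor0.9/\eps\rfloor$ and $\sigma:=k\eps\in[0.45,0.9]$.

The supremum defining $\Lambda^*$ can be restricted to a fixed countable set containing $0$. By monotone convergence, it is enough to bound $\E[\eps\ip BY-\Lambda(B)]$ when $B$ is a function of $Y$ taking finitely many values, all in $\{\Lambda<\infty\}$. For a fixed $y\in\R^n$ put
\[
c(y):=\ln\E\,e^{\ip By-\Lambda(B)}.
\]
This function is Lipschitz and $\E e^{c(Y)}=1$. Hence $\bar c:=\E c(Y)$ exists and $\bar c\le0$.

Take $k$ independent copies $(Y_i,B_i)$ of $(Y,B)$, and define two random vectors in $\R^{n+1}$:
\[
S:=\sum_{i=1}^k\bigl(Y_i,\ c(Y_i)-\bar c\bigr),\qquad
\xi:=\Bigl(\sum_{i=1}^kB_i,\ -k\Bigr).
\]
The vector $S$ has mean $0$, and $\E\ip\xi S=k\,\E\ip BY$ because the cross terms vanish. Evaluating the cumulant generating function $\Lambda_S$ of $S$ at the point $\xi$ gives
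\[
\Lambda_S(\xi)=k\Bigl(\sum_i\Lambda(B_i)+k\bar c+\ln V'\Bigr),\qquad
V':=\int\prod_{i=1}^ke^{\ip{B_i}y-\Lambda(B_i)-c(y)}\,\Pr[Y\in dy].
\]
For each fixed $y$, the $k$ factors are independent and have mean $1$. So $\E V'=1$, and $\E\Lambda_S(\xi)\le k^2\,\E\Lambda(B)$. Now apply \eqref{eq:crude} to $S$, with $\sigma$ in place of $\eps$:
\[
(n+1)\ln\frac1{1-\sigma}\ge\E\bigl[\sigma\ip\xi S-\Lambda_S(\xi)\bigr]\ge k^2\,\E\bigl[\eps\ip BY-\Lambda(B)\bigr].
\]
The function $\sigma^{-2}\ln\frac1{1-\sigma}=\sigma^{-1}+\frac12+\frac\sigma3+\cdots$ is convex, and is less than $3$ at $0.45$ and at $0.9$. Therefore $\E\Lambda^*(\eps Y)\le3(n+1)\eps^2$.

Finally, apply this bound to the vector in $\R^{jn}$ made of $j$ independent copies of $Y$. Its Cram\'er transform is the sum of those of the copies, so $j\,\E\Lambda^*(\eps Y)\le3(jn+1)\eps^2$. Letting $j\to\infty$ gives \eqref{eq:quad}.
\end{proof}

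\begin{remark}
For an infinite population, $R=M$. Then $\Err=0$ for any class of functions $h$, since $h\le e^h-1$, and \eqref{eq:main} gives back the improvement theorem of \cite{AO}. In that case the argument is a variant of the expectation-maximization argument of \cite{DH,AO}.
\end{remark}

\begin{remark}
In \cite{AO}, tied points share their weights. This replaces $\widehat P$ with its average over the tie-breaking. Since $\Err$ is convex in $\widehat P$, both \eqref{eq:main} and \eqref{eq:mean} hold under that convention too.
\end{remark}

\subsection{Different Learning Rates}

From $P=\mathcal N(m,C)$ on $\R^d$, the pure rank-$\mu$ CMA-ES moves to $\theta'=(m',C')$, where
\[
m'=m+\eta_m\widehat P[x-m],\qquad
C'=(1-\eta_C)C+\eta_C\widehat P\bigl[(x-m)(x-m)^{\mathrm T}\bigr].
\]
This is a blockwise update \cite[Proposition~9]{AO} and does not maximize $G$. It is still covered by Theorem~\ref{thm:main}, because its gain is non-negative for a suitable $\dt$.

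\begin{proposition}\label{prop:cma}
Let $0<\eta_C<1$ and $0<\eta_m<2$, and choose $\dt$ with $\max(\eta_C,\eta_m/2)\le\dt<1$. Let $P_1:=\mathcal N(m,C')$ and $\omega:=(m'-m)^{\mathrm T}C'^{-1}(m'-m)$. Then for every $f$,
\[
J(\theta')\ge1+\frac{\KL{P_1}P}{\eta_C}+\Bigl(\frac1{\eta_m}-\frac1{2\,\dt}\Bigr)\omega-\Err\;\ge\;1-\Err,
\]
where $\Err$ satisfies \eqref{eq:mean} and \eqref{eq:tail} with $n=d(d+3)/2$.
\end{proposition}

In particular, the usual choice $\eta_m=1$ is allowed.

\begin{proof}
Write $\ln(p_{\theta'}/p_{\theta^t})=h_1+h_2$, with $h_1=\ln(dP_1/dP)$ and $h_2=\ln(dP_{\theta'}/dP_1)$. The function $h_1$ is affine in $(x-m)(x-m)^{\mathrm T}$, so the definition of $C'$ gives
\[
(1-\eta_C)P[h_1]+\eta_C\widehat P[h_1]=P_1[h_1]=\KL{P_1}P .
\]
As $P[h_1]\le0$ and $\dt\ge\eta_C$, it follows that $R[h_1]/\dt\ge\KL{P_1}P/\eta_C$. Next, $h_2(x)=(m'-m)^{\mathrm T}C'^{-1}(x-m)-\omega/2$, so $R[h_2]=\dt\,\omega/\eta_m-\omega/2$. Substitute $G(\theta')=R[h_1]+R[h_2]$ into \eqref{eq:main}.
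\end{proof}

\section{Worst-Case Loss}\label{sec:worst}

We now show that the loss allowed by Theorem~\ref{thm:main} does occur. Fix $q$ and let $0<\dt<1$. Let $\Delta(n,\lambda,\dt)$ be the supremum of
\[
\E\bigl[(1-J(\theta^{t+\dt}))_+\bigr]
\]
over all objectives, all exponential families of dimension at most $n$, and all $\theta^t$ for which the moment-matching update $\theta^{t+\dt}$ exists almost surely. Put $L_0:=\ln\frac1{1-\dt}$.

\begin{theorem}\label{thm:sharp}
There are positive constants $c_q,C_q,\lambda_q$, depending only on $q$, such that
\[
c_q\Bigl(\frac{nL_0}\lambda+\frac{\dt}{\sqrt\lambda}\Bigr)\le\Delta(n,\lambda,\dt)\le C_q\Bigl(\frac{nL_0}\lambda+\frac{\dt}{\sqrt\lambda}\Bigr).
\]
The upper bound always holds. The lower bound holds when $n\ge3$, $\lambda\ge\lambda_q$ and $\mu\ge n(1+L_0)/\dt$.
\end{theorem}

\begin{theorem}\label{thm:one}
Let $\dt=1$. For every $\lambda$ and every $\alpha>0$, there are an objective, an exponential family of dimension at most $3$ and a parameter $\theta^t$ with the following property. With probability at least $1/36$, the moment-matching update exists and
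\[
P_{\theta^{t+1}}\bigl[f\le Q^q_{P_{\theta^t}}(f)\bigr]<\alpha .
\]
\end{theorem}

By \cite{AO}, the infinite-population update keeps this mass at least $q$.

All our examples have $X=[0,1]$, $f(x)=x$ and $P$ uniform. Then $J(\theta)=P_\theta([0,q])/q$, and $J(\theta)<1$ means that the $q$-quantile has become strictly worse. The statistics are step functions and the natural parameter is unrestricted. For $\dt<1$ the moment-matching update then always exists, since $R$ gives positive mass to each of the finitely many values of $T$. Both theorems use the following construction, which we establish last.

\begin{lemma}\label{lem:ex}
Let $0<\dt\le1$. Let $b$ and $K$ be positive integers with $b\le\mu$ and $(1-\dt)K^2\le1$, and put $\kappa:=1+\ln K$. There are a function $H\in\{0,\dots,b\}$ of the sample with $\E H\ge b\,\dt/35$, and a sequence of families as above, indexed by $A$ and of dimension at most $3b$, with the following property. For almost every sample, the moment-matching update $\theta_A$ exists for all large $A$, and
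\[
\liminf_{A\to\infty}\bigl(1-J(\theta_A)\bigr)\ge\min\Bigl\{2\,\dt,\ \frac z{1+z}\Bigr\},\qquad z:=\frac{(1-q)\kappa H}{8\mu}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Upper bound.} We have $L\le L_0/q$. If $\dt\le1/2$, then $L_0\le2\,\dt$, and the bound follows from \eqref{eq:main} and \eqref{eq:mean}.

Let $\dt>1/2$. We keep the notation of the proof of Theorem~\ref{thm:main} and take $h=\ln(p_{\theta^{t+\dt}}/p_{\theta^t})$. By Statement~\ref{st:mm}, $R[h]=P[he^h]$. Apply the entropy inequality $\nu[\varphi e^h]\le\nu[he^h]+\ln\nu[e^\varphi]$, with $\nu$ the law of $(x,u)$ and $\varphi=\mathbf 1_{u\in S_2}$. This gives
\[
\ell_2P_2[e^h]\le R[h]+2\ell_2 .
\]
Now repeat the derivation of \eqref{eq:split} with $m_2+\ell_2$ in place of $m_2$. This subtracts $\ell_2P_2[e^h]$ from the left-hand side and changes $D$ to some $D'$. Hence
\[
\dt\,\bigl(1-J(\theta^{t+\dt})\bigr)\le\frac{\dt}\mu(F_1+F_2)+D'+2\ell_2 .
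\]
If $N>\mu$, then $D'=D\le q/U-1$ by \eqref{eq:D1}. If $N\le\mu$, then $r_1\le m_1$, $r_4=m_4$ and $r_2\le\ell_2+N_2/\mu$, so
\[
D'\le\Bigl(\ell_2+\frac{N_2}\mu\Bigr)\ln\Bigl(1+\frac{N_2}{\mu\ell_2}\Bigr)\le\frac{N_2}\mu\Bigl(1+\frac{N_2}{\mu\ell_2}\Bigr).
\]
Using $\E[q/U\mid N]=N/\mu$ in the first case and \eqref{eq:dens} in the second, we get
\[
\E[D'_+]\le\Bigl(1+\frac1{q(1-q)}\Bigr)\frac{\E|N-\mu|}\mu\le\Bigl(1+\frac1{q(1-q)}\Bigr)\frac1{\sqrt\mu}.
\]
Since $U$ has the Beta$(\mu+1,\lambda-\mu)$ law, $\E\ell_2\le\E|U-q|\le2/\sqrt\lambda$. Finally $\E[F_1+F_2]\le6nL_0/q$. The upper bound follows.

\emph{Lower bound.} It suffices to obtain each of the two terms separately.

For the second term, let $\ell:=\lambda^{-1/2}$ and let $T$ be the indicator of $(q,q+\ell]$. If $N'$ selected points fall in this interval, its new mass is $(1-\dt)\ell+\dt N'/\mu$, and
\[
1-J(\theta^{t+\dt})=\dt\,\frac{N'/\mu-\ell}{1-\ell}.
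\]
By the central limit theorem, the probability that at most $\mu$ points fall in $[0,q+\ell]$ has a positive limit as $\lambda\to\infty$. The probability that at least $(1+q)\lambda\ell/2$ points fall in $(q,q+\ell]$ tends to $1$. When both events occur, all these points are selected, and $1-J\ge\dt\,\ell\,(1-q)/(2q)$.

For the first term, use Lemma~\ref{lem:ex} with $b=\lfloor n/3\rfloor\ge n/5$ and $K=\lfloor(1-\dt)^{-1/2}\rfloor$. Then $\max(1,L_0/2)\le\kappa\le1+L_0$. Treating $\dt\le1/2$ and $\dt>1/2$ separately, we get $\dt\,\kappa\ge L_0/4$. The assumption on $\mu$ gives $b\le\mu$ and $z\le\dt$, so the minimum in the lemma is at least $z/2$. By Fatou's lemma,
\[
\Delta\ge\frac{\E z}2\ge\frac{(1-q)\,\kappa\,b\,\dt}{560\,\mu}\ge\frac{1-q}{11200\,q}\cdot\frac{nL_0}\lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Use Lemma~\ref{lem:ex} with $b=1$, so that $\Pr[H=1]\ge1/35$. Since $\dt=1$, every $K$ is allowed. Choose $K$ so large that $1/(1+z)<\alpha$ when $H=1$. On that event, $\theta_A$ exists and $J(\theta_A)<\alpha$ for all large $A$. Hence for some fixed $A$ this holds with probability at least $1/36$.
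\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ex}]
We build a family that can fit an isolated selected point closely, but only by also moving mass to the bad region $(q,1]$. We first do so with the natural parameter confined to a polytope, and then remove the constraint.

\emph{The constrained family.} Put $p:=\dt/(32\lambda)$ and $\gamma:=1/(4\mu)$. Cut $[0,bp]\subset[0,q/32]$ into $b$ blocks of length $p$, and each block into $K$ equal cells. For a block $j$ and $1\le y\le K$, define
\[
g_{j,y}:=\begin{cases}1-(y'-y)^2&\text{on cell $y'$ of block $j$},\\ \gamma&\text{on }(q,1],\\ 0&\text{elsewhere.}\end{cases}
\]
For fixed $j$, this is a polynomial of degree two in $y$. So these functions span a space of dimension at most $3b$. Let $\Pi$ be the polytope of all $g=\sum a_{j,y}g_{j,y}$ with $a_{j,y}\ge0$ and $\sum_ya_{j,y}\le\kappa$ for each $j$. For such a $g$, let $w:=\sum a_{j,y}$, let $P_g$ have density proportional to $e^g$, and let $J(g):=P_g([0,q])/q$.

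On cell $y$ of block $j$ we have $g\le a_{j,y}$, and hence $e^g-1\le a_{j,y}e^\kappa=eKa_{j,y}$. Since $ep/q\le\gamma/2$, this gives $\int_0^qe^g\le q+epw\le qe^{\gamma w/2}$. On the other hand $\int_q^1e^g=(1-q)e^{\gamma w}$. Therefore
\begin{equation}\label{eq:Jg}
J(g)\le\frac1{q+(1-q)e^{\gamma w/2}}\le\frac1{1+(1-q)w/(8\mu)}.
\end{equation}

\emph{The sample.} Let $H$ be the number of blocks that contain exactly one selected point. Block $j$ is counted if some $x_i$ falls in it, no other point does, and fewer than $\mu$ other points fall in $[0,bp]$. These events are disjoint for different $i$. By the union bound and Markov's inequality,
\[
\E H\ge b\lambda p\Bigl(1-\lambda p-\frac{\lambda bp}\mu\Bigr)\ge\frac{b\,\dt}{32}\cdot\frac{15}{16}\ge\frac{b\,\dt}{35}.
\]

\emph{The constrained update.} Let $g$ maximize the gain $\Phi(g):=R[g]-\ln\int e^g$ over $\Pi$, and fix coefficients $a_{j,y}$ for it. If $\sum_ya_{j,y}=\kappa$ for every block counted by $H$, then $w\ge\kappa H$, and \eqref{eq:Jg} gives $1-J(g)\ge z/(1+z)$.

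Otherwise, some counted block $j$ has $\sum_ya_{j,y}<\kappa$. Let $y$ be the cell of its selected point. Adding a small positive multiple of $g_{j,y}$ keeps $g$ in $\Pi$, so optimality gives $R[g_{j,y}]\le P_g[g_{j,y}]$. As $(1-\dt)K^2\le1$,
\[
R[g_{j,y}]\ge\frac{\dt}\mu+(1-\dt)\bigl(\gamma(1-q)-pK^2\bigr)\ge\frac{\dt}\mu+\gamma(1-q)-\gamma\,\dt-p .
\]
As $\int e^g\ge1/2$, the cell has $P_g$-mass at most $2e^\kappa p/K\le6p$, so
\[
P_g[g_{j,y}]\le6p+\gamma\bigl(1-qJ(g)\bigr).
\]
Combining the two, $\gamma q(1-J(g))\ge\dt/\mu-\gamma\,\dt-7p\ge\dt/(2\mu)$, and thus $1-J(g)\ge2\,\dt$. In both cases, every maximizer $g$ satisfies
\begin{equation}\label{eq:loss}
1-J(g)\ge\min\Bigl\{2\,\dt,\ \frac z{1+z}\Bigr\}.
\end{equation}

\emph{Removing the constraint.} Let the components of $T$ be a basis of the span of the $g_{j,y}$, and identify $g=\ip\beta T$ with $\beta$. Write $\Pi$ as the solution set of finitely many inequalities $\ip\beta{v_i}\le s_i$. Here $s_i\ge0$, because $0\in\Pi$. For a large integer $A$, place disjoint intervals of lengths $\exp(-As_i-\sqrt A)$ at the right end of $[0,1]$. Let $T_A$ equal $Av_i$ on the $i$-th interval and $T$ elsewhere. The $A$-th family has statistic $T_A$, an unrestricted natural parameter, and current parameter $\beta=0$. Its gain is
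\[
\Phi_A(\beta)=\ip\beta{R[T_A]}-\ln\int e^{\ip\beta{T_A}} .
\]

Fix a sample in $[0,1)^\lambda$. For large $A$ it avoids the new intervals, and $R[T_A]\to R[T]$. The following three facts hold as $A\to\infty$.
\begin{enumerate}
\item[(i)] $\Phi_A\to\Phi$ uniformly on $\Pi$, since there each new interval contributes at most $e^{-\sqrt A}$ to the integral.
\item[(ii)] $\int e^{\ip\beta{T_A}}\ge\int e^{\ip\beta T}-o(1)$, uniformly on bounded sets of $\beta$.
\item[(iii)] $\Phi_A(\beta)\le C\|\beta\|+\sqrt A-A\max_i(\ip\beta{v_i}-s_i)$, with $C$ independent of $A$.
\end{enumerate}
Outside the compact polytope $\Pi$, the maximum in (iii) is at least a constant multiple of the distance from $\beta$ to $\Pi$. So for large $A$ the function $\Phi_A$ has a maximizer $\beta_A$. Its gradient vanishes there, which makes $\beta_A$ the moment-matching update $\theta_A$. Since $\Phi_A(\beta_A)\ge0$, the distance from $\beta_A$ to $\Pi$ tends to $0$.

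By (i) and (ii), every cluster point $g$ of $(\beta_A)$ maximizes $\Phi$ on $\Pi$. By (ii), and because $T_A=T$ on $[0,q]$, we have $\limsup J(\theta_A)\le J(g)$ along the corresponding subsequence. The lemma now follows from \eqref{eq:loss}.
\end{proof}

\section{Further Discussion}\label{sec:disc}

For $\dt<1$, the population size needed to keep the loss of a step below a given tolerance can be chosen from $n$, $q$ and $\dt$ alone. Some restriction on the family is unavoidable: by Theorem~\ref{thm:sharp}, the worst-case loss stays bounded away from zero if $n$ grows in proportion to $\lambda$. Theorem~\ref{thm:one} gives smoothing a role that the infinite-population model does not show. The term $(1-\dt)P$ in the update limits how much the distribution can be distorted to fit a single point.

The families in Section~\ref{sec:worst} are artificial and depend on $\lambda$. For Bernoulli or Gaussian distributions the loss may well be smaller. We have not determined the optimal dependence on $q$, and we do not claim that the tail bound \eqref{eq:tail} is sharp.

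Finally, these are guarantees of improvement and not of convergence. The test of Corollary~\ref{cor:run} rejects steps whose gain is below the worst-case noise level, so the algorithm can stall there, and a run with monotone quantiles may still converge prematurely.

\end{document}
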